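# Robust Newsvendor Games with Many Retailers: An Exponential Information Bound and a Tiling Criterion for the Core

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a robust newsvendor game, $N$ retailers know some multivariate marginals of their joint demand. They seek a pooling agreement that is stable under every distribution with these marginals. We study how much information exact stability requires when $N$ is large.

First, let the marginals come from an independent or one-factor demand model satisfying uniform moment and regularity conditions. If each marginal omits at least $m$ retailers, then $\exp(\Omega(m^2/N))$ marginals are necessary, however they overlap and whatever allocation rule is used.

Second, let the marginals be those of i.i.d. demands with a bounded density and a finite fourth moment, and let profit be shared proportionally. We define an index $\Gamma$ from the tilings of the real line by the demand density. It does not depend on prices. If $\Gamma<1$, a bounded number of leave-one-out marginals guarantees a core solution, and the exponential bound has the right order when $m$ is a small fixed fraction of $N$. If $\Gamma>1$, a positive fraction of all leave-one-out marginals is indispensable. Exponential and lognormal demands have $\Gamma=0$, and uniform demands have $\Gamma=2$. The case $\Gamma=1$ is left open.

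*Key words*: cooperative games; newsvendor games; Fréchet classes; limited independence; translational tilings

## 1. Introduction

Retailers who pool inventory can always divide the expected profit so that no group prefers to leave, provided that they know their joint demand distribution [13]. Doan and Nguyen [7] asked what remains of this guarantee when only the distributions of certain groups of retailers are known. They treated two extremes. If the groups form a partition with at least three blocks, the robust core is typically empty. If all $N$ groups of size $N-1$ are known, it is non-empty.

Between these extremes lie the overlapping covers that motivate the model. One might hope that for a regular demand model and a large pool, a moderate number of overlapping marginals would be enough. One might also hope that any remaining instability could be removed by replacing the proportional allocation rule, a direction proposed in [7]. We show that both hopes fail, even when every known marginal is consistent with independent demands.

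Exact stability can nevertheless hold with much less information than the positive result of [7] uses. For i.i.d. marginals, whether it does is governed by the ways in which translates of the demand density can add up to a constant.

### 1.1. Contributions and paper outline

Section 2 recalls the model and extends it to arbitrary contracts. Our contributions, all for large $N$, are the following.

(1) For independent or one-factor demands, not necessarily identically distributed (Assumption 1), we prove a lower bound for every cover and every allocation rule. If each known marginal omits at least $m$ retailers, stability requires more than $\exp(\gamma m^2/N)$ marginals, for a constant $\gamma>0$ (Theorem 1, Section 3.1). For example, polynomially many marginals, each describing 99% of the retailers, are never enough.

(2) For i.i.d. demands with a bounded density and a finite fourth moment (Assumption 2), we prove a local limit theorem that holds throughout certain Fréchet classes. All of its limits are tilings of the line by the demand density (Proposition 1, Section 3.2).

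(3) Under the same assumption, we obtain a dichotomy for the proportional rule (Theorem 2). If the tiling index satisfies $\Gamma<1$, there is a constant $K$ such that, for every $m\le N/K$, some $2^{O(m)}$ marginals that each omit $m$ retailers yield a core solution. If $\Gamma>1$, every cover with a core solution contains $\Omega(N)$ groups of size $N-1$. For uniform demands it contains all but $o(N)$ of them.

Section 4 lists what remains open. The proofs are in the appendices.

### 1.2. Related Literature and Modeling Choices

Core existence for a known distribution was studied by Hartman et al. [9] and proved in general by Müller et al. [13]. Montrucchio and Scarsini [12] and Chen and Zhang [3] construct core allocations from dual prices, and our Lemma 1 uses the same prices. The robust game is that of [7]. Overlapping marginals were used earlier in robust optimization by Doan et al. [6]. Pantazis et al. [14] study a different distributionally robust core, in which the value of the grand coalition is deterministic. Grabisch and Lorenzini [8] survey cooperative games under uncertainty.

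We fix a demand model and vary the cover, so our negative results do not rely on specially chosen marginals. When the known marginals are products, the ambiguity set consists of distributions with limited independence. Such distributions approximately preserve threshold probabilities [5]. Exact stability needs finer control, since the margin that keeps $N-1$ retailers in the pool is only of order $N^{-1/2}$.

The closest probabilistic work is that of Boppana et al. [2] on unbiased bits. They show that a sum of $n$ bits can be confined to a residue class modulo $h$ under $\Theta(n/h^2)$-wise independence. They also show that $(1-\Omega(1))n$-wise independence forces equidistribution modulo a fixed odd $h$, but not modulo an even one. These are discrete precedents for our lower bound and for the role of zeros of the characteristic function. Repairing approximately correct $k$-wise marginals goes back to Alon et al. [1]; see also Derksen et al. [4]. Our repair applies to arbitrary covers and controls the density pointwise. Tilings of the line by a function are studied by Kolountzakis and Lagarias [11].

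## 2. Framework for Robust Newsvendor Games with General Contracts

### 2.1. Robust Newsvendor Games

Let $\mathcal N=\{1,\dots,N\}$. Retailer $i$ has an integrable demand $d_i\ge0$, and $d(\mathcal S)=\sum_{i\in\mathcal S}d_i$. The unit cost and price satisfy $0<c<p$, and we put $\tau=(p-c)/p$. Under a distribution $P$, define
$$v_P(y,\mathcal S)=\mathbb E_P[p\min\{d(\mathcal S),y\}-cy],\qquad \bar v_P(\mathcal S)=\max_{y\ge0}v_P(y,\mathcal S).$$

A *cover* is a family of distinct proper subsets $\mathcal N_1,\dots,\mathcal N_R$ with union $\mathcal N$. In particular, $R\ge2$. Given a reference distribution $P_0$, the Fréchet class $\mathcal P$ consists of all distributions that agree with $P_0$ on every $\mathcal N_r$. The retailers know only $\mathcal P$.

By [7, Lemmas 1 and 3], a *core solution* is a pair $(y,\boldsymbol z)$ with $y\ge 0$ and $\sum_i z_i=1$ such that, for every $P\in\mathcal P$, we have $v_P(y,\mathcal N)>0$ and
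$$\Big(\sum_{i\in\mathcal S}z_i\Big)v_P(y,\mathcal N)\ge\bar v_P(\mathcal S)\qquad\text{for all }\mathcal S\subsetneq\mathcal N. \tag{1}$$

It is convenient to center the demands. Put $\xi_i=d_i-\mathbb Ed_i$, $X_{\mathcal S}=\sum_{i\in\mathcal S}\xi_i$ and $X=X_{\mathcal N}$. The means are the same throughout $\mathcal P$. Define
$$\ell(x)=\tau x^++(1-\tau)x^-,\qquad L_P(y,\mathcal S)=\mathbb E_P\,\ell(X_{\mathcal S}-y).$$
Then
$$v_P(\mathbb Ed(\mathcal S)+y,\mathcal S)=(p-c)\,\mathbb Ed(\mathcal S)-pL_P(y,\mathcal S). \tag{2}$$
We call $y$ in (2) the *centered order*. The function $L_P(\cdot,\mathcal S)$ is convex, with right derivative $P(X_{\mathcal S}\le y)-\tau$. Its minimizers are the $\tau$-quantiles of $X_{\mathcal S}$, which correspond to non-negative orders. A subscript $0$ refers to $P_0$.

### 2.2. General Contracts

**Definition 1.** A *stable contract* consists of an order $y\ge0$ and, for each $P\in\mathcal P$, a vector $\boldsymbol x^P$ such that $\sum_{i\in\mathcal N}x_i^P=v_P(y,\mathcal N)$ and $\sum_{i\in\mathcal S}x_i^P\ge\bar v_P(\mathcal S)$ for all $\mathcal S\subsetneq\mathcal N$.

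The allocation may depend on $P$ in any way. The definition therefore includes proportional shares, side payments, and transfers contingent on realized demand. Every core solution gives a stable contract.

The following lemma shows that a stable contract must place a nearly optimal order under every distribution in $\mathcal P$.

**Lemma 1.** *Let $y$ be the centered order of a stable contract. For $P\in\mathcal P$, let $y_P$ minimize $L_P(\cdot,\mathcal N)$. Then*
$$L_P(y,\mathcal N)-L_P(y_P,\mathcal N)\le\frac1{N-1}\sum_{i\in\mathcal N}\mathbb E_P\big(|\xi_i|-|X-y_P|\big)^+.$$

The proof is in Appendix B.1. We call the left side the *regret* of $y$ under $P$.

## 3. Robust Newsvendor Games with Many Retailers

### 3.1. Non-existence of Stable Contracts

**Assumption 1.** Fix $\Lambda\ge1$. Under $P_0$ we have $\xi_i=\beta_iZ+e_i$, where $Z,e_1,\dots,e_N$ are independent and centered, $\mathbb Ee_i^2\ge1/\Lambda$, and $\mathbb E|e_i|^3\le\Lambda$. In addition, one of the following holds.

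(a) *Independent demands:* every $\beta_i$ is zero.

(b) *One-factor demands:* every $\beta_i$ lies in $[1/\Lambda,\Lambda]$. The factor $Z$ has a fixed law with bounded support and a bounded density, which is continuous and positive at the $\tau$-quantile of $Z$.

The variables $e_i$ may be discrete and may have different laws.

To defeat a contract, we add an oscillation to the distribution of total demand near the optimal order. This changes each known marginal only slightly. The next lemma lets us cancel all these changes exactly.

**Lemma 2.** *For each $\theta\in(0,1)$ there is $\gamma>0$ with the following property. Suppose that $A_1,\dots,A_R\subseteq\mathcal N$ each have at least $m\ge1$ elements, and that $\log R\le\gamma m^2/N$. Then there is a multilinear polynomial $Q$ on $\mathbb C^N$ such that*

*(a) $Q(u)=1$ whenever, for some $r$, $u_i=1$ for all $i\in A_r$;*

*(b) $|Q(u)|\le\theta^{m/8}$ whenever $\max_i|u_i|\le\theta$.*

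The polynomial comes from a greedy decision tree; see Appendix B.2.

**Theorem 1.** *Under Assumption 1, there are $\gamma>0$ and $N_0$, depending only on $\tau$, $\Lambda$ and the law of $Z$, such that the following holds for $N\ge N_0$. If every set of the cover omits at least $m$ retailers and a stable contract exists, then*
$$R>\exp(\gamma m^2/N).$$

The proof is in Appendix B.3.

**Remark 1.** Under Assumption 1 and for large $N$, Theorem 1 has the following consequences.

i) A cover of polynomial size admits a stable contract only if one of its sets contains all but $O(\sqrt{N\log N})$ retailers. This applies to covers with the running intersection property used in [6], which have at most $N$ maximal sets.

ii) There is $\alpha>0$ such that no cover by sets of size at most $\alpha N$ admits a stable contract. Indeed, such a cover has $\log R\le\alpha\log(e/\alpha)N$, and this is less than $\gamma(1-\alpha)^2N$ for small $\alpha$.

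### 3.2. Existence of Core Solutions

The following assumption is in force throughout this subsection.

**Assumption 2.** Under $P_0$, demands are i.i.d. with a fixed law $F$ on $\mathbb R_+$ that has a bounded density and a finite fourth moment.

Let $\mu$ and $\sigma^2$ be the mean and variance of $F$. Let $\xi$ be a centered demand, with density $f$ and characteristic function $\varphi$. Define
$$\mathcal U=\big\{U:\mathbb R\to\mathbb R\text{ bounded}\ :\ U(x)+x^2/2\text{ is convex, and }\mathbb EU(x+\xi)=0\text{ for all }x\big\}.$$

For $U\in\mathcal U$, the measure $\nu=1+U''$ is non-negative and satisfies $\int f(x-t)\,\nu(dx)=1$ for almost every $t$. Thus $\nu$ is a weighted tiling of the line by translates of the reflected density. The function $U=0$ corresponds to the trivial tiling, Lebesgue measure. The family $\mathcal U$ is translation invariant. It is also uniformly bounded and uniformly Lipschitz (Appendix A).

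**Definition 2.** Let $\omega(x)=\sup_{U\in\mathcal U}\{U(x)-U(0)\}$. The *tiling index* of $F$ is
$$\Gamma=\frac1{\sigma^2}\inf_{a\in\mathbb R}\sup_{b\in\mathbb R}\big\{a^2-b^2+2\,\mathbb E\,\omega(a-b-\xi)\big\}.$$
We also put $\Gamma_0=2\sigma^{-2}\sup_{U\in\mathcal U}U(0)$. Jensen's inequality gives $0\le\Gamma_0\le1$.

Neither quantity depends on $p$ or $c$. The variable $a$ represents the order of the grand coalition, and $b$ that of a coalition of $N-1$ retailers.

We first compute the stability margin under $P_0$. Let $q_N$ be a $\tau$-quantile of $X$ under $P_0$, and let $L_s^*=\min_yL_0(y,\mathcal S)$ for $|\mathcal S|=s$. With $\Phi$ the standard normal distribution function, put
$$x_\tau=\Phi^{-1}(\tau),\qquad \rho_s=\frac{\Phi'(x_\tau)}{\sigma\sqrt s}.$$

**Lemma 3.** *(a) Fix $j\ge1$ and let $|\mathcal S|=s=N-j$. As $N\to\infty$, locally uniformly in $a$ and $b$,*
$$L_0(q_N+b,\mathcal S)-\frac sNL_0(q_N+a,\mathcal N)=\frac{\rho_N}2\big(j\sigma^2+b^2-a^2+o(1)\big).$$

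*(b) There is $\kappa>0$ such that, for all large $N$ and all $1\le s<N$,*
$$L_s^*-\frac sNL_N^*\ge\kappa\sqrt s\,\frac{N-s}N.$$

Next we determine how much of this margin the ambiguity can remove. For $W\subseteq\mathcal S$ and $1\le m<|W|$, let $\mathcal K(\mathcal S,W,m)$ be the class of laws of $(\xi_i)_{i\in\mathcal S}$ with the following property: after any $m$ members of $W$ are deleted, the remaining variables are i.i.d. copies of $\xi$. For such a law $P$, write
$$D_P(y)=L_P(y,\mathcal S)-L_0(y,\mathcal S).$$

**Proposition 1.** *Let $P\in\mathcal K(\mathcal S,W,m)$ and $s=|\mathcal S|$.*

*(a) There are constants $K_0$ and $C$ such that $\sup_y|D_P(y)|\le C/\sqrt s$ whenever $|W|\ge K_0m$.*

*(b) Consider any sequence of such laws with $|W|/m\to\infty$, together with points $y$ such that $y/(\sigma\sqrt s)\to x_\tau$. Along a subsequence, $D_P(y+\cdot)/\rho_s$ converges locally uniformly to a member of $\mathcal U$.*

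The proofs are in Appendices C.1 and C.2. For coalitions that omit a bounded number of retailers, the margin and the bound on the ambiguity both have order $N^{-1/2}$. The index $\Gamma$ compares their constants.

**Theorem 2.** *Suppose that Assumption 2 holds.*

*(a) If $\Gamma<1$, there is an integer $K=K(F,\tau)$ with the following property. For all $N$, all $m\ge1$ and all $V\subseteq\mathcal N$ with $|V|\ge Km$, the game with cover*
$$\{\mathcal N\setminus A:\ A\subseteq V,\ |A|=m\}$$
*has a core solution with equal shares $z_i=1/N$.*

*(b) If $\Gamma>1$, every cover for which a core solution exists contains at least*
$$\Big(\frac{\Gamma-1}{\Gamma-\Gamma_0}-o(1)\Big)N$$
*of the $N$ sets $\mathcal N\setminus\{i\}$. The $o(1)$ term tends to zero as $N\to\infty$, uniformly over covers.*

The proof is in Appendix C.3. In case (a), any $K$ leave-one-out marginals suffice, however many retailers there are. In case (b), for large $N$, even all marginals of size $N-2$ together do not suffice. Both cases occur for standard demand laws.

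**Proposition 2.** *Suppose that Assumption 2 holds.*

*(a) If $\varphi$ has no real zero, then $\Gamma=0$.*

*(b) Suppose that demand is the sum of a uniform variable on an interval of length $h$ and an independent variable of variance $\sigma_1^2\ge0$ whose characteristic function has no real zero. Then*
$$\Gamma=2\Gamma_0=\frac{2h^2}{h^2+12\sigma_1^2}.$$

The proof is in Appendix C.4.

**Remark 2.** i) Characteristic functions of infinitely divisible laws have no real zeros. Part (a) therefore covers exponential demands, gamma demands with shape at least one, and lognormal demands [16].

ii) Uniform demands have $\Gamma=2$ and $\Gamma_0=1$. A core solution then requires $N-o(N)$ leave-one-out marginals, so the sufficient condition of [7, Theorem 2] is asymptotically necessary. Adding independent noise as in part (b) changes the regime exactly at $\sigma_1^2=h^2/12$.

Combining the two theorems gives the order of the information requirement.

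**Corollary 1.** *Suppose that Assumption 2 holds, that $\Gamma<1$, and that $N$ is large.*

*(a) For $1\le m\le N/K$, let $R^*(N,m)$ be the least size of a cover that has a core solution and whose sets each omit at least $m$ retailers. Then*
$$\exp(\gamma m^2/N)<R^*(N,m)\le(eK)^m.$$
*In particular, $R^*(N,\lfloor\eta N\rfloor)=\exp(\Theta(N))$ for each fixed $\eta\in(0,1/K]$.*

*(b) The cover by all sets of size $k$ admits no stable contract if $k\le\alpha N$. It has a core solution if $(1-1/K)N\le k\le N-1$.*

The negative statements follow from Theorem 1 and Remark 1. The positive ones follow from Theorem 2(a), with $|V|=Km$ and $V=\mathcal N$ respectively.

## 4. Conclusion

For large pools satisfying Assumption 1, marginals that each omit a fixed fraction of the retailers can support a stable contract only if there are exponentially many of them. For i.i.d. marginals satisfying Assumption 2, the tiling index separates demand laws that need boundedly many leave-one-out marginals under proportional sharing from those that need linearly many.

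We have not decided the boundary case $\Gamma=1$. The bounds in Corollary 1(a) do not match when $m=o(N)$. Theorem 2 does not cover heterogeneous, correlated or discrete reference demands. Finally, our results concern exact stability. The violations we construct are small relative to total profit, so they do not rule out approximately stable agreements.

## References

[1] N. Alon, O. Goldreich, and Y. Mansour. Almost $k$-wise independence versus $k$-wise independence. *Information Processing Letters*, 88(3):107–110, 2003.

[2] R. Boppana, J. Håstad, C. H. Lee, and E. Viola. Bounded independence versus symmetric tests. *ACM Transactions on Computation Theory*, 11(4), 2019.

[3] X. Chen and J. Zhang. A stochastic programming duality approach to inventory centralization games. *Operations Research*, 57(4):840–851, 2009.

[4] H. Derksen, P. Ivanov, C. H. Lee, and E. Viola. Pseudorandomness, symmetry, smoothing: I. arXiv:2405.13143, 2024.

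[5] I. Diakonikolas, P. Gopalan, R. Jaiswal, R. Servedio, and E. Viola. Bounded independence fools halfspaces. *SIAM Journal on Computing*, 39(8):3441–3462, 2010.

[6] X. V. Doan, X. Li, and K. Natarajan. Robustness to dependency in portfolio optimization using overlapping marginals. *Operations Research*, 63(6):1468–1488, 2015.

[7] X. V. Doan and T.-D. Nguyen. Robust newsvendor games with ambiguity in demand distributions. *Operations Research* manuscript, whose numbering we follow. Earlier version: arXiv:1403.5906.

[8] M. Grabisch and S. Lorenzini. Cooperative games with uncertainty: a survey. arXiv:2603.00211, 2026.

[9] B. C. Hartman, M. Dror, and M. Shaked. Cores of inventory centralization games. *Games and Economic Behavior*, 31(1):26–49, 2000.

[10] Y. Katznelson. *An Introduction to Harmonic Analysis*. Cambridge University Press, 3rd edition, 2004.

[11] M. N. Kolountzakis and J. C. Lagarias. Structure of tilings of the line by a function. *Duke Mathematical Journal*, 82(3):653–678, 1996.

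[12] L. Montrucchio and M. Scarsini. Large newsvendor games. *Games and Economic Behavior*, 58(2):316–337, 2007.

[13] A. Müller, M. Scarsini, and M. Shaked. The newsvendor game has a nonempty core. *Games and Economic Behavior*, 38(1):118–126, 2002.

[14] G. Pantazis, B. Franci, S. Grammatico, and K. Margellos. Distributionally robust stability of payoff allocations in stochastic coalitional games. arXiv:2304.01786, 2023.

[15] V. V. Petrov. *Sums of Independent Random Variables*. Springer, 1975.

[16] O. Thorin. On the infinite divisibility of the lognormal distribution. *Scandinavian Actuarial Journal*, 1977(3):121–148, 1977.

## Appendix A: Auxiliary Estimates

The letter $C$ denotes constants that may change from line to line. They do not depend on $N$, on the cover, or on the member of a Fréchet class. We write $\hat g(t)=\int e^{\mathrm itx}g(x)\,dx$. Second derivatives are taken in the sense of distributions where necessary.

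We use three classical results.

- *Berry–Esseen inequality* [15, Chapter V]. For independent centered $e_i$ with total variance $B^2$, we have $\sup_x|\mathbb P(\sum_ie_i\le Bx)-\Phi(x)|\le CB^{-3}\sum_i\mathbb E|e_i|^3$.
- *Local limit theorem* [15, Chapter VII]. Under Assumption 2, the density $f_s$ of a sum of $s$ independent copies of $\xi$ satisfies $\sup_x|\sigma\sqrt s\,f_s(\sigma\sqrt s\,x)-\Phi'(x)|\to0$. In particular, $f_s\le C/\sqrt s$ for all $s\ge1$.
- *Wiener's Tauberian theorem* [10]. If $g\in L^1$, $\hat g$ has no real zero, $U$ is bounded and continuous, and $g*U=0$, then $U=0$.

**Lemma 4.** *Under Assumption 1, let $q$ be a $\tau$-quantile of $X$ under $P_0$. There is $\rho\ge1/(CN)$ such that the following hold.*

*(a) $P_0(X\in I)\le C\rho(1+|I|)$ for every interval $I$.*

*(b) For each fixed $T$ and all large $N$, we have $|P_0(X\in I)-\rho|I||\le C\rho$ for every interval $I\subseteq[q-T,q+T]$. Here $C$ does not depend on $T$.*

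*(c) $\mathbb E_0(|\xi_i|-|X-x|)^+\le C\rho$ for all $i$ and $x$.*

*Proof.* In the independent case, let $B^2=\operatorname{Var}X$, which has order $N$, and put $\rho=\Phi'(\Phi^{-1}(\tau))/B$. The Berry–Esseen error is $O(\rho)$, and $q/B\to\Phi^{-1}(\tau)$. This gives (a) and (b). The bound in (a) also holds for $X-\xi_i$. Conditioning on $\xi_i$ therefore bounds the expectation in (c) by $C\rho\,\mathbb E[|\xi_i|(1+2|\xi_i|)]$.

In the one-factor case, let $B=\sum_i\beta_i$, which has order $N$, and let $E=\sum_ie_i$. Let $f_Z$ be the density of $Z$ and $q_Z$ its $\tau$-quantile, and put $\rho=f_Z(q_Z)/B$. Since $\operatorname{Var}(E/B)\le C/N$, we have $q/B\to q_Z$. The density of $X$ is $B^{-1}\mathbb Ef_Z((x-E)/B)$. It is at most $C\rho$ everywhere and equals $(1+o(1))\rho$ uniformly on $[q-T,q+T]$. This gives (a) and (b). Finally, $|\xi_i|\le C+|e_i|$, and the conditional density of $X$ given $e_1,\dots,e_N$ is at most $C\rho$. The expectation in (c) is thus at most $C\rho\,\mathbb E(C+|e_i|)^2$. ∎

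**Lemma 5.** *Let $k$ be a probability density with mean zero and finite variance. Suppose that $D$ is bounded, that $D(x)+Mx^2/2$ is convex, and that $|\int D(x+u)k(u)\,du|\le M$ for all $x$. Then $|D|$ and the Lipschitz constant of $D$ are at most $C_kM$.*

*Proof.* Jensen's inequality gives $D\le B:=M(1+\operatorname{Var}(k)/2)$. Choose $T$ with $\int_{-T/2}^{T/2}k\ge1/2$, and suppose that $D(x)<0$. Convexity of $u\mapsto D(x+u)+Mu^2/2$ between $0$ and $\pm T$ gives
$$D(x+u)\le D(x)/2+B+MT^2/2\qquad\text{for }|u|\le T/2.$$
Integrating against $k$, and using $D\le B$ for the remaining $u$, yields $-M\le D(x)/4+B+MT^2/2$. This bounds $|D|$. The slopes of the same convex function at $u=0$ lie between the slopes of its chords over $[-1,0]$ and $[0,1]$, which bounds the Lipschitz constant. ∎

Taking $k=f$ and $M=1$ shows that $\mathcal U$ is uniformly bounded and uniformly Lipschitz. Hence $\omega$ is bounded and Lipschitz. Convolution with a smooth, compactly supported probability density preserves $\mathcal U$. Every member of $\mathcal U$ is therefore a uniform limit of *smooth members*, by which we mean members with bounded derivatives of all orders.

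## Appendix B: Proofs for Results Related to Stable Contracts

### B.1. Proof of Lemma 1

*Proof.* Add the stability inequalities of the coalitions $\mathcal N\setminus\{i\}$ and use (2). This gives
$$(N-1)L_P(y,\mathcal N)\le\sum_i\min_{y'}L_P(y',\mathcal N\setminus\{i\}). \tag{3}$$

Since $y_P$ is a $\tau$-quantile, there is a random subgradient $\pi\in\partial\ell(X-y_P)$ with $\mathbb E_P\pi=0$. For this subgradient, $L_P(y_P,\mathcal N)=\mathbb E_P[\pi X]$. Checking the cases $x>0$, $x<0$ and $x=0$ shows that
$$\ell(x-a)\le\pi(x-a)+(|a|-|x|)^+\qquad\text{for all }\pi\in\partial\ell(x).$$
Take $x=X-y_P$ and $a=\xi_i$, take expectations, and sum over $i$. The right side of (3) is then at most
$$(N-1)\,\mathbb E_P[\pi X]+\sum_i\mathbb E_P(|\xi_i|-|X-y_P|)^+.$$
Dividing by $N-1$ proves the lemma. ∎

### B.2. Proof of Lemma 2

*Proof.* We build a decision tree that queries coordinates of $u\in\{0,1\}^N$. Call $A_r$ *live* if none of its queried coordinates equals $0$. Put $a=\lceil m/2\rceil$.

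The tree accepts as soon as it has seen $a$ ones. If it has not accepted and no set is live, it rejects. Otherwise every live set has more than $m/2$ unqueried elements. Some unqueried coordinate then belongs to at least a fraction $m/(2N)$ of the live sets, and the tree queries it.

Consider an accepting path with $b$ zeros. Its last answer is a one, and some set was live before that query. Hence $1\le R(1-m/(2N))^b$, so $b\le2N(\log R)/m\le2\gamma m$. There are at most $\binom{a+b-1}{b}$ accepting paths with $b$ zeros.

Define
$$Q(u)=\sum_{\text{accepting paths}}\ \prod_{i\text{ answered }1}u_i\prod_{i\text{ answered }0}(1-u_i).$$
This polynomial is multilinear. On a Boolean input equal to $1$ on $A_r$, the set $A_r$ stays live, so the tree accepts and $Q=1$. By multilinearity, this identity extends to complex values of the other coordinates. This proves (a).

Put $x=(1-\sqrt\theta)/2$. If $\max_i|u_i|\le\theta$, then
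$$|Q(u)|\le\theta^a\sum_{b\le2\gamma m}\binom{a+b-1}b2^b\le\theta^ax^{-2\gamma m}(1-2x)^{-a}\le\theta^{m/4}x^{-2\gamma m}.$$
Choosing $\gamma$ so that $x^{2\gamma}=\theta^{1/8}$ proves (b). ∎

### B.3. Proof of Theorem 1

*Proof.* Let $q$ and $\rho$ be as in Lemma 4.

**Step 1: An oscillation near the optimal order.** Fix a smooth function $\chi\ge0$ supported in $[1,2]$ with $\int\chi=1/2$, and put
$$\psi(x)=\int\chi(s)\sin(sx)\,ds.$$
This is an odd Schwartz function. It satisfies $|\psi|\le1/2$ and $\int_0^\infty\psi=\int\chi(s)s^{-1}ds\ge1/4$.

For fixed $h\ge1$, let $Y=\psi((X-q)/h)$. We claim that, for large $N$,
$$\mathbb E_0[Y;X>q+1]\ge\rho(h/8-C),\qquad\mathbb E_0[-Y;X<q-1]\ge\rho(h/8-C), \tag{4}$$
where $C$ does not depend on $h$.

By Lemma 4(a), applied to intervals of length $h$,
$$\mathbb E_0[|Y|;X>q+Th]\le C\rho h\sum_{j\ge0}\ \sup_{[T+j,T+j+1]}|\psi|.$$
Choose $T\ge1$, independently of $h$, so that this is at most $\rho h/16$ and $\int_0^T\psi\ge3/16$. Lemma 4(b) and integration by parts give
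$$\Big|\mathbb E_0[Y;q+1<X\le q+Th]-\rho h\int_{1/h}^T\psi\Big|\le C\rho\,(\|\psi\|_\infty+\|\psi'\|_1).$$
Since $h\int_0^{1/h}|\psi|\le1/2$, the first inequality in (4) follows. The second follows in the same way, because $\psi$ is odd.

**Step 2: Restoring the marginals.** Let $\varphi_i$ be the characteristic function of $e_i$. Taylor's formula and the moment bounds give $t_0>0$, depending only on $\Lambda$, such that $|\varphi_i(t)|\le1-t^2/(4\Lambda)$ for $|t|\le t_0$.

Take $h\ge\max\{1,2/t_0\}$ and $\theta=1-1/(4\Lambda h^2)$. Let $\gamma$ be given by Lemma 2, and suppose that $\log R\le\gamma m^2/N$. Since $R\ge2$, we have $m\ge\sqrt{N(\log2)/\gamma}$, so $\theta^{m/8}=o(\rho)$.

Let $Q$ be the polynomial of Lemma 2 for the sets $A_r=\mathcal N\setminus\mathcal N_r$. Define
$$u_i(t)=\varphi_i(t)e^{-\mathrm ite_i},\qquad G_t=e^{\mathrm it(X-q)}\big(1-Q(u(t))\big),\qquad Y'=\int\chi(s)\operatorname{Im}G_{s/h}\,ds.$$
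For $1/h\le t\le2/h$ we have $|u_i(t)|\le\theta$. Thus $|Y'-Y|\le\theta^{m/8}/2$, and $|Y'|\le1$.

As a function of $e_i$, the variable $G_t$ has the form $e^{\mathrm ite_i}(a_0+a_1u_i(t))$, whose average over $e_i$ is $\varphi_i(t)(a_0+a_1)$. So averaging over $e_i$ replaces the factor $e^{\mathrm ite_i}$ by $\varphi_i(t)$ and replaces $u_i$ by $1$. By Lemma 2(a), averaging over all $e_i$ with $i\in A_r$ gives zero.

It follows that $1+Y'$ and $1-Y'$ are probability densities with respect to the law of $(Z,e_1,\dots,e_N)$. For every $r$, both preserve the law of $(Z,(e_i)_{i\in\mathcal N_r})$. The resulting demand distributions $P_+$ and $P_-$ belong to $\mathcal P$ and satisfy $P_\pm\le2P_0$.

**Step 3: No order is stable.** By (4) and Lemma 4(a), there is $C_1$, independent of $h$, such that for large $N$,
$$P_+(X\le q+1)\le\tau-\rho(h/8-C_1),\qquad P_-(X<q-1)\ge\tau+\rho(h/8-C_1).$$
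Suppose that $h>8C_1$. The first inequality bounds the slope of $L_{P_+}(\cdot,\mathcal N)$ on $(-\infty,q+1]$. Hence every centered order $y\le q$ has regret at least $\rho(h/8-C_1)$ under $P_+$. Likewise, every $y\ge q$ has at least this regret under $P_-$.

By Lemma 1 and Lemma 4(c), the order of a stable contract has regret at most $C_2\rho$ under both distributions, with $C_2$ independent of $h$. Fix $h>8(C_1+C_2)$ large enough for Step 2. This determines $\theta$, then $\gamma$, and then $N_0$. For $N\ge N_0$, no stable contract exists when $\log R\le\gamma m^2/N$. ∎

## Appendix C: Proofs for Results Related to Core Existence

### C.1. Proof of Lemma 3

*Proof.* (a) Write $\rho=\rho_N$ and $G=L_0(\cdot,\mathcal S)$. Let $\zeta$ be a sum of $j$ independent copies of $\xi$, so that $L_0(y,\mathcal N)=\mathbb EG(y-\zeta)$.

The central limit theorem gives $q_N/(\sigma\sqrt N)\to x_\tau$. Hence $G''=f_s$ is at most $C\rho$, and $f_s(q_N+u)/\rho\to1$ locally uniformly in $u$. Optimality of $q_N$ gives $\mathbb EG'(q_N-\zeta)=0$. Since $\mathbb E\zeta=0$, dominated convergence gives $G'(q_N)=o(\rho)$. Taylor's formula now yields
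$$G(q_N+b)=G(q_N)+\tfrac\rho2\big(b^2+o(1)\big),$$
$$L_0(q_N+a,\mathcal N)=G(q_N)+\tfrac\rho2\big(a^2+j\sigma^2+o(1)\big).$$

By the central limit theorem and uniform integrability,
$$L_0(q_N+a,\mathcal N)=(1+o(1))\,\sigma\sqrt N\,\Phi'(x_\tau)=(1+o(1))N\sigma^2\rho.$$
Multiplying this quantity by $s/N$ therefore lowers it by $(j\sigma^2+o(1))\rho$. This proves (a).

(b) Both loss functions are convex, so the expansions above also determine their minima. With $j=1$ we obtain constants $\kappa_1>0$ and $n_0$ such that
$$\frac{L^*_{n-1}}{n-1}-\frac{L^*_n}n\ge\kappa_1n^{-3/2}\qquad\text{for }n>n_0.$$
For $s\ge n_0$, sum over $s<n\le N$. The sum of $n^{-3/2}$ is at least a constant multiple of $s^{-1/2}-N^{-1/2}\ge(N-s)/(2N\sqrt s)$, which gives the claim. For the finitely many $s<n_0$, use $L_s^*>0$ and $L_N^*/N\to0$. ∎

### C.2. Proof of Proposition 1

*Proof.* Put $n=|W|$. Let $\mathcal T$ be the class of functions $g$ such that $\hat g$ is smooth and compactly supported in the open set $\{\varphi\ne0\}$. Throughout, $n/m$ is large.

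**Step 1: The variables in $W$.** Condition on $(\xi_i)_{i\in\mathcal S\setminus W}$. Almost surely, any $n-m$ of the variables in $W$ are then i.i.d. copies of $\xi$. In this step $\mathbb E$ refers to this conditional law, and all bounds are uniform in the conditioning.

Put $g_i=e^{\mathrm it\xi_i}-\varphi(t)$ and expand $\prod_{i\in W}(\varphi(t)+g_i)$. The product $\prod_{i\in B}g_i$ has mean zero when $1\le|B|\le n-m$. There are at most $(en/m)^m$ larger sets $B$. For each of them, bound all but $n-m$ factors by $2$. For the remaining factors, use independence and $\mathbb E|g_i|\le(1-|\varphi(t)|^2)^{1/2}$. With $\Delta(t)=\mathbb Ee^{\mathrm itX_W}-\varphi(t)^n$, this gives
$$|\Delta(t)|\le(2en/m)^m\big(1-|\varphi(t)|^2\big)^{(n-m)/2}.$$

Fix $g\in\mathcal T$. On the support of $\hat g$, the function $|\varphi|$ is bounded away from zero. Moreover, $1-|\varphi(t)|^2\le\sigma^2t^2$. Hence there is $\kappa_g>0$ such that $|\Delta(t)|\le t^2e^{-\kappa_gn}$ on this support once $n/m$ is large enough.

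Let $H(y)=\mathbb E\ell(X_W-y)-\mathbb E_0\ell(X_W-y)$. Both laws give $X_W$ mean zero, so
$$H(y)=\mathbb E(X_W-y)^+-\mathbb E_0(X_W-y)^+=\mathbb E(y-X_W)^+-\mathbb E_0(y-X_W)^+.$$
Since $n-m\ge4$, both fourth moments are at most $Cn^2$. Therefore $|H(y)|\le Cn^2(1+|y|)^{-3}$.

The distribution $H''$ is the difference of the two laws of $X_W$, so $\hat H(t)=-\Delta(t)/t^2$. Thus $|g*H(y)|$ is bounded both by $C_ge^{-\kappa_gn}$ and by $C_gn^2(1+|y|)^{-3}$. Taking the geometric mean gives
$$|g*H(y)|\le C_g\,n\,e^{-\kappa_gn/2}(1+|y|)^{-3/2}.$$

**Step 2: Removing the conditioning.** The variables in $\mathcal S\setminus W$ are i.i.d., and $D_P(y)$ is the expectation of $H(y-X_{\mathcal S\setminus W})$. The bound $f_j\le C/\sqrt j$ gives
$$\mathbb E(1+|y-X_{\mathcal S\setminus W}|)^{-3/2}\le\frac C{\sqrt{s-n+1}}\le C\sqrt{n/s},$$
and this also holds when $s=n$. Consequently,
$$\sqrt s\,\|g*D_P\|_\infty\le C_g\,n^{3/2}e^{-\kappa_gn/2}\longrightarrow0\qquad\text{as }n/m\to\infty. \tag{5}$$

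**Step 3: Compactness.** The function $D_P$ is bounded, and $D_P''\ge-f_s\ge-C/\sqrt s$. The class $\mathcal T$ contains an even probability density $k$: normalize the square of a real, even Schwartz function whose Fourier transform is supported close to $0$. By (5) and Lemma 5, both $|D_P|$ and its Lipschitz constant are at most $C/\sqrt s$. This proves (a).

In the setting of (b), the Arzelà–Ascoli theorem gives a subsequence along which $D_P(y+\cdot)/\rho_s$ converges locally uniformly to a bounded function $U$. Since $f_s(y+u)/\rho_s\to1$ locally uniformly, $U''\ge-1$. By (5) and dominated convergence, $g*U=0$ for all $g\in\mathcal T$.

**Step 4: The limit is a tiling.** Let $\check f(x)=f(-x)$, so that $\mathbb EU(x+\xi)=\check f*U(x)$. It suffices to show that $\check f$ lies in the $L^1$ closure of $\mathcal T$. We use the classical cutoff argument of Beurling and Pollard.

Convolutions of $\check f$ with rescalings of $k$ approximate $\check f$ in $L^1$. So we need only approximate functions $g$ with $\hat g=\bar\varphi\chi$, where $\chi$ is smooth and compactly supported. Let $\eta$ be smooth, equal to $0$ on $[0,1]$ and to $1$ on $[2,\infty)$. Put
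$$\hat g_\varepsilon=\bar\varphi\chi\cdot\eta(|\varphi|^2/\varepsilon^2).$$
This function is $C^1$ and has compact support in $\{\varphi\ne0\}$.

The difference $\hat g-\hat g_\varepsilon$ and its derivative vanish outside the support of $\chi$. On that support, both are bounded by $C(\varepsilon+|\varphi'|\mathbf 1_{\{|\varphi|\le2\varepsilon\}})$. Since $\varphi'=0$ almost everywhere on $\{\varphi=0\}$, we have $\hat g_\varepsilon\to\hat g$ in the Sobolev space $H^1$. A further mollification makes $\hat g_\varepsilon$ smooth while keeping its support in $\{\varphi\ne0\}$.

Finally, the Cauchy–Schwarz inequality and Plancherel's theorem give $\|w\|_1\le C\|\hat w\|_{H^1}$ for every $w$. Thus $g$ lies in the $L^1$ closure of $\mathcal T$, and $U\in\mathcal U$. ∎

### C.3. Proof of Theorem 2

Write $\rho=\rho_N$.

*Proof of (a).* Choose $a$ and $\delta>0$ such that
$$a^2-b^2+2\mathbb E\omega(a-b-\xi)\le\sigma^2-\delta\qquad\text{for all }b.$$
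Let $\zeta_j$ denote a sum of $j$ independent copies of $\xi$. Replacing $b$ by $b+\zeta_{j-1}$ and averaging gives
$$a^2-b^2+2\mathbb E\omega(a-b-\zeta_j)\le j\sigma^2-\delta\qquad\text{for all }b\text{ and all }j\ge1. \tag{6}$$

We use equal shares and the centered order $y=q_N+a$. The Fréchet class is $\mathcal K(\mathcal N,V,m)$. For $K\ge K_0$, Proposition 1(a) gives
$$L_P(y,\mathcal N)\le L_N^*+C/\sqrt N\qquad\text{for all }P\in\mathcal P. \tag{7}$$
Since $N\ge K$, both the order $N\mu+y$ and the profit $(p-c)N\mu-O(\sqrt N)$ are positive when $K$ is large.

Suppose that no $K$ works. By (1) and (2), there is then a sequence of instances with $|V|/m\to\infty$, together with laws $P\in\mathcal P$, coalitions $\mathcal S$ of size $1\le s<N$, and centered orders $y'$, such that
$$\frac sNL_P(y,\mathcal N)>L_P(y',\mathcal S). \tag{8}$$

**Step 1: The number $N-s$ is bounded.** If $|V\setminus\mathcal S|\ge m$, the demands in $\mathcal S$ are independent, so $L_P(y',\mathcal S)\ge L_s^*$. Otherwise $s\ge|V\cap\mathcal S|>|V|-m$. The marginal of $P$ on $\mathcal S$ then belongs to $\mathcal K(\mathcal S,V\cap\mathcal S,m)$, so $L_P(y',\mathcal S)\ge L_s^*-C/\sqrt s$.

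Combine these bounds with (7), (8) and Lemma 3(b), and divide by $\sqrt s$:
$$\kappa\,\frac{N-s}N\le\frac CN+\frac Cs\,\mathbf 1_{\{s>|V|-m\}}.$$
The right side tends to zero, so $s/N\to1$. The same inequality then bounds $N-s$. Pass to a subsequence on which $N-s=j$ is constant.

**Step 2: Conditioning on the excluded retailers.** Let $J=\mathcal N\setminus\mathcal S$. We have $|V\cap\mathcal S|/m\to\infty$. Deleting any $m$ members of $V\cap\mathcal S$ leaves an i.i.d. family that contains $J$. Hence the variables in $J$ are i.i.d., and the conditional law of $(\xi_i)_{i\in\mathcal S}$ given them belongs almost surely to $\mathcal K(\mathcal S,V\cap\mathcal S,m)$.

Let $D$ be the random function associated with this conditional law. Then
$$L_P(y,\mathcal N)=L_0(y,\mathcal N)+\mathbb ED(y-X_J),\qquad L_P(y',\mathcal S)=L_0(y',\mathcal S)+\mathbb ED(y'). \tag{9}$$
Both correction terms are $O(\rho)$. By (8), Lemma 3(a) and convexity, $y'-q_N$ is bounded. Pass to a subsequence on which it converges to some $b$.

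**Step 3: The contradiction.** Proposition 1(b) and the translation invariance of $\mathcal U$ imply that
$$D(q_N+u)-D(q_N+u')\le\rho\,\big(\omega(u-u')+o(1)\big),$$
uniformly over the class and over $u,u'$ in any fixed compact set. Indeed, a sequence violating this would have a subsequential limit in $\mathcal U$ that contradicts the definition of $\omega$.

Since $|D|\le C\rho$ and $X_J$ has the fixed law of $\zeta_j$, we may take expectations in this inequality. Together with (9), Lemma 3(a) and (6), this gives
$$\limsup\frac1\rho\Big[\frac sNL_P(y,\mathcal N)-L_P(y',\mathcal S)\Big]\le\frac{a^2-b^2-j\sigma^2}2+\mathbb E\omega(a-b-\zeta_j)\le-\frac\delta2.$$
This contradicts (8). ∎

*Proof of (b).*

**Step 1: Smooth tilings are realized.** Let $U$ be a smooth member of $\mathcal U$. Let $s=|\mathcal S|\in\{N-1,N\}$ and $x_N=q_N+O(1)$. Consider
$$1+U''(X_{\mathcal S}-x_N).$$
This function is non-negative. It averages to $1$ over any single coordinate in $\mathcal S$, because $\mathbb EU''(x+\xi)=0$ for all $x$. It is therefore the density, relative to the independent law, of a member of $\mathcal K(\mathcal S,\mathcal S,1)$.

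The associated function $D$ satisfies $D''(x_N+u)=U''(u)f_s(x_N+u)$. Every limit in Proposition 1(b) thus has second derivative $U''$. Two members of $\mathcal U$ with the same second derivative are equal, since their difference is affine and averages to zero. Hence
$$D(x_N+\cdot)/\rho\to U\quad\text{locally uniformly},\qquad|D|\le C\rho. \tag{10}$$

**Step 2: The order and the shares.** Take any sequence of covers with $N\to\infty$ that have core solutions $(N\mu+y,\boldsymbol z)$. It suffices to prove the asserted bound along a subsequence.

Apply (3) with $P=P_0$. By Lemma 3(a) and convexity, $y-q_N$ is bounded, so we may assume that it converges to some $a$.

Put
$$w_i=\frac{(p-c)N\mu}{p\rho}\Big(z_i-\frac1N\Big),\qquad\text{so that }\sum_iw_i=0.$$
For $\mathcal S=\mathcal N\setminus\{i\}$, any $P\in\mathcal P$ and any $y'$, inequality (1) gives
$$\Big(z_i-\frac1N\Big)v_P(N\mu+y,\mathcal N)\le p\Big[L_P(y',\mathcal S)-\frac{N-1}NL_P(y,\mathcal N)\Big]. \tag{11}$$

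Fix $\varepsilon>0$. The laws used below have densities relative to $P_0$ that are bounded independently of $N$. For them, $v_P(N\mu+y,\mathcal N)=(1+o(1))(p-c)N\mu$. By symmetry, the error terms below do not depend on $i$.

**Step 3: A bound for every retailer.** Choose a smooth $U\in\mathcal U$ with $U(0)\ge\Gamma_0\sigma^2/2-\varepsilon$, and let $P$ have density $1+U''(X-y)$. Every proper marginal of $P$ agrees with $P_0$, so $P\in\mathcal P$. Take $y'=q_N$ in (11). By Lemma 3(a) and (10),
$$w_i\le\frac{\sigma^2-a^2}2-U(0)+o(1)\le\frac{\sigma^2}2(1-\Gamma_0)+\varepsilon+o(1). \tag{12}$$

**Step 4: A stronger bound when $\mathcal S=\mathcal N\setminus\{i\}$ is not in the cover.** By the definition of $\Gamma$, there is $b$ such that
$$a^2-b^2+2\mathbb E\omega(a-b-\xi)\ge\Gamma\sigma^2-\varepsilon.$$
There is also a Borel map $x\mapsto U_x$, taking finitely many values among the smooth members of $\mathcal U$, such that
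$$\mathbb E\big[U_\xi(a-b-\xi)-U_\xi(0)\big]\ge\mathbb E\omega(a-b-\xi)-\varepsilon/2.$$
To construct it, divide a long interval into short ones, choose a nearly optimal function on each, and use $0$ outside. This works because $\mathcal U$ is uniformly bounded and uniformly Lipschitz.

Put $y'=q_N+b$, and let $P$ have density
$$1+U_{\xi_i}''(X_{\mathcal S}-y')$$
relative to $P_0$. Every set of the cover omits a member of $\mathcal S$, since it is proper and differs from $\mathcal S$. Averaging over that member shows that $P\in\mathcal P$.

Condition on $\xi_i$ as in (9), and apply (10) to each of the finitely many functions $U_x$. Then (11) and Lemma 3(a) give
$$w_i\le\frac{\sigma^2+b^2-a^2}2-\mathbb E\big[U_\xi(a-b-\xi)-U_\xi(0)\big]+o(1)\le\frac{\sigma^2}2(1-\Gamma)+\varepsilon+o(1). \tag{13}$$

**Step 5: Counting.** Suppose that the cover contains $\lambda N$ of the sets $\mathcal N\setminus\{i\}$. Use (12) for these indices and (13) for the others. Since $\sum_iw_i=0$,
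$$0\le\lambda(1-\Gamma_0)+(1-\lambda)(1-\Gamma)+2\varepsilon/\sigma^2+o(1).$$
As $\varepsilon$ is arbitrary, $\liminf\lambda\ge(\Gamma-1)/(\Gamma-\Gamma_0)$. ∎

### C.4. Proof of Proposition 2

*Proof.* (a) Wiener's theorem gives $\mathcal U=\{0\}$. Hence $\omega=0$ and $\Gamma=0$.

(b) Write $\xi=\xi'+\xi''$, where $\xi'$ is uniform on $[-h/2,h/2]$ and $\xi''$ is the centered independent summand. For $U\in\mathcal U$, let $A(x)=\mathbb EU(x+\xi')$. Then $\mathbb EA(x+\xi'')=0$ for all $x$. Convolving this identity with a Gaussian density and applying Wiener's theorem gives $A=0$. So $U$ has period $h$ and mean zero over a period. Conversely, every such function with $U+x^2/2$ convex belongs to $\mathcal U$.

For $0\le x\le h$, convexity and $U(0)=U(h)$ give $U(x)-U(0)\le x(h-x)/2$. Equality holds for the periodic extension of
$$U_*(x)=\frac{x(h-x)}2-\frac{h^2}{12},$$
which belongs to $\mathcal U$. Thus $\omega$ is the periodic extension of $x(h-x)/2$.

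Since $\xi$ is uniform modulo $h$, we have $\mathbb E\omega(a-b-\xi)=h^2/12$ for all $a$ and $b$. Therefore $\Gamma=h^2/(6\sigma^2)$.

Jensen's inequality for $\xi'$ gives $U(0)\le h^2/24$, and a translate of $U_*$ attains this value. Therefore $\Gamma_0=h^2/(12\sigma^2)$. Substituting $\sigma^2=h^2/12+\sigma_1^2$ completes the proof. ∎
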